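# Worst-Case Bounds for the Core-Oriented Approach to Single-Depot Vehicle Scheduling

Claude

*Autonomous unpublished manuscript*

The core-oriented algorithm of Freling, Wagelmans, and Paixão solves a vehicle-scheduling problem on a subset of the arcs, adds arcs of negative reduced cost, and repeats. Its authors left the number of repetitions unbounded. This paper determines its worst-case order for $n$ trips. If every reoptimization is a warm-started auction that finishes its forward phase first and does not restart scaling, the number is $\Theta(n^2)$, even when all violated arcs are added. No other solver and no other choice of optimal dual values can reduce it below $\Omega(n)$. This holds for the published update rule with data of polynomial magnitude, and for the rule that adds all violated arcs with data of $O(n)$ bits. The linear bound is attained: with maximal prices and a small perturbation of the costs, the published rule needs at most $2n+1$ iterations. All lower bounds use metric travel times, the published initial core, and the published cost structure with travel more expensive than idle time.

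---

In the single-depot vehicle-scheduling problem (SDVSP), $n$ timetabled trips must be divided among identical vehicles at minimum cost. The problem is of assignment type, and most of its arcs join trips that are far apart in time. Freling et al. (2001) therefore propose Algorithm CoreFR, which applies an auction algorithm to a *core* of arcs and enlarges the core until no other arc has negative reduced cost. They remark that a good bound in terms of the input is hard to obtain, and express the running time through the number $\gamma$ of core problems solved. In their experiments the algorithm is the fastest on some classes of instances and among the slowest on others.

Sparse subproblems with repeated pricing have also been used for assignment and matching by Carpaneto and Toth (1987), Derigs and Metz (1991), and Volgenant (1996). Warm-started sparse auctions and row-wise pricing appear in recent codes for optimal transport (arXiv:2612.22399, arXiv:2612.10976). If no arc is ever discarded, $\gamma$ is at most the number of arcs plus one. We know of no better earlier upper bound for CoreFR, and of no earlier lower bound.

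The closest analyses count other things. Price wars (Bertsekas 1992) make one auction perform many bids, and Konrad et al. (2026) give a hard instance for the bidding rounds of a matching auction. Our first example uses a kind of price war, but each auction in it makes at most five nontrivial bids. On the positive side, Goldberg and Kennedy (1997) show that global price updates improve push-relabel methods. Chandrasekaran et al. (2016) make a cutting-plane method for matching polynomial by perturbing costs and selecting dual solutions. Our upper bound is in the same spirit.

In §1, we describe the algorithm and show how to turn certain weighted bipartite graphs into timetables. In §2, we prove that the trivial quadratic bound is tight for the warm-started auction. We also show that, if unused arcs are discarded, this auction admits no bound in terms of $n$ at all. In §3, we prove linear lower bounds that hold for every solver, and in §4 we give the matching upper bound.

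## 1. Mathematical Formulation

Trip $i$ starts at location $b_i$ at time $bt_i$ and ends at location $e_i$ at time $et_i$. Trips are numbered by starting time, and the depot is at $d$. The arc set $E$ consists of the pairs $(i,j)$ with $et_i+trav(e_i,b_j)\le bt_j$. An arc is *long* if $bt_j-et_i\ge trav(e_i,d)+trav(d,b_j)$, and *short* otherwise.

Our examples use the costs of Freling et al. (2001, §4.1). Travel costs $\alpha$ and idling costs $\beta$ per unit of time, and a vehicle costs $K$. With $0$ denoting the depot,

$$
c_{ij}=\begin{cases}
\alpha\, trav(e_i,b_j)+\beta\,(bt_j-et_i-trav(e_i,b_j)) & (i,j)\text{ short},\\
\alpha\,(trav(e_i,d)+trav(d,b_j)) & (i,j)\text{ long},
\end{cases}
$$

$$
c_{0j}=\alpha\, trav(d,b_j)+K/2,\qquad c_{i0}=\alpha\, trav(e_i,d)+K/2 .
$$

We fix integers $\alpha>\beta\ge0$, for instance their values $10$ and $2$. All costs are integer, so $K$ is even.

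### 1.1. Gains and Prices

The *gain* of an arc is $g_{ij}=c_{i0}+c_{0j}-K-c_{ij}$. Long arcs have gain zero. Each trip acts as a *row* when it needs a successor and as a *column* when it needs a predecessor. An optimal schedule is then a matching of rows to columns that maximizes $\sum(K+g_{ij})$.

We assign unmatched rows to the *sink*, a column $0$ of unlimited capacity with $g_{i0}=-K$ and price $p_0=0$. The sink is available in every core. For a core $F\subseteq E$, the dual problem is

$$
\max\ \sum_i y_i-\sum_j p_j\quad\text{s.t.}\quad y_i\le p_j-g_{ij}\ \ \text{for }(i,j)\in F\text{ or }j=0,\qquad p\ge0. \tag{1}
$$

We call $p_j-g_{ij}$ the *outlay* of row $i$ at column $j$. The profits and prices of Freling et al. are $K-c_{i0}-y_i$ and $p_j-c_{0j}$.

In this notation, *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) consists of the following conditions:

- $y_i\le p_j-g_{ij}+\varepsilon$ on $F$, $y\le K$, and $p\ge0$.
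- Each $y_i$ equals the outlay of row $i$ at its assigned column.
- Unmatched columns have price zero.

We take $0<\varepsilon<1/n$, so that $\varepsilon$-CS implies optimality of the matching. For the auction, an arc is *violated* if its reduced cost $p_j-g_{ij}-y_i+\varepsilon$ is negative.

In a forward *bid*, an unassigned row takes a column of least outlay, the sink being counted at $K-\varepsilon$. Unless this column is the sink, its holder is displaced and its price is raised until the outlay equals the second least outlay plus $\varepsilon$.

### 1.2. The Core-Oriented Algorithm

Fix an integer $k\ge0$. The initial core $F_0$ contains all short arcs and the $k$ cheapest long arcs leaving each trip.

**Algorithm CoreFR**

*Step 1.* Solve the problem on the core.

*Step 2.* If no arc of $E$ is violated, stop.

*Step 3.* Form a new core containing the current matching and at least one violated arc, and go to Step 1.

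The *standard rule* for Step 3, which is the one tested by Freling et al., keeps the old core and adds a most violated arc of each row that has one. The number of executions of Step 1 is $\gamma$.

The published description leaves some freedom in Step 1. In §2, and only there, we resolve it as follows.

**DEFINITION 1.** In the *warm-started auction*, the first execution of Step 1 may return any solution satisfying $\varepsilon$-CS. Each later execution keeps $\varepsilon$ and the prices, and cancels the assignments of the trips at both ends of each new arc. The lowest-numbered unassigned row then bids, and this is repeated until all rows are assigned. The reverse auction procedure is applied afterwards.

The retention of prices and the cancellation rule are those of Freling et al. Completing the forward procedure first is permitted by their switching rule.

### 1.3. From Patterns to Timetables

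**DEFINITION 2.** A *pattern* consists of a set $R$ of rows, a set $S$ of columns, and *stamps* $u_i,v_j\in\{0,\dots,V\}$ for $i\in R$ and $j\in S$. Every pair with $u_i\le v_j$ is a long arc. Some of the other pairs are short arcs and have positive integer weights $\sigma_{ij}\le\sigma_{\max}$.

We extend a pattern by $k$ *reserve columns* with stamp $V$ and $k$ *reserve rows* with stamp $V+1$. Each reserve row has a single short arc, of weight $1$, to its own reserve column.

**LEMMA 3.** *Let $\lambda=\alpha-\beta$, and let $U\ge\alpha\lambda(V+1)$ be a multiple of $\lambda$. There is a timetable with $n=|R|+|S|+2k$ trips, metric travel times, and integer times of magnitude $O(U\sigma_{\max}+n)$, whose long and short arcs are those of the extended pattern. Its short arcs have gains $U\sigma_{ij}$, and the long arcs in $F_0$ are exactly those entering reserve columns. The rows can be numbered in any prescribed order.*

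PROOF. Create one trip for each row and one for each column, each with its own two locations. Put $D=1+\lambda(V+1)+U\sigma_{\max}$. Let $D_j=D-1$ for reserve columns and $D_j=D$ for the other columns.

Row trips start at distinct times not later than $-D$, in the prescribed order, and end at $et_i=\lambda u_i$. Column trips start at $bt_j=D+D_j+\lambda v_j$ and end at $4D$. Hence arcs can only lead from row trips to column trips.

For a row $i$ and a column $j$, put $trav(d,b_j)=D_j$ and $trav(e_i,b_j)=D+D_j$, except that on a short arc

$$
trav(e_i,b_j)=bt_j-et_i-I_{ij},\qquad I_{ij}=U\sigma_{ij}/\lambda-\alpha(u_i-v_j)\ge0 .
$$

All other distances are $D$, and all distances are symmetric. Distances not involving $d$ lie in $[D,2D]$ and do not exceed the length of the route through $d$. Distances involving $d$ are $D$ or $D-1$. The triangle inequality follows.

Since $bt_j-et_i=D+D_j-\lambda(u_i-v_j)$, the pairs with $u_i\le v_j$ are long arcs. A pair with $u_i>v_j$ is compatible only if it is a short arc of the pattern. Its idle time is then $I_{ij}$, and its gain is $\alpha\lambda(u_i-v_j)+\lambda I_{ij}=U\sigma_{ij}$. Finally, every row of $R$ has long arcs to the $k$ reserve columns, and these are strictly cheaper than its other long arcs. □

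In any core containing $F_0$, every optimal matching gives each reserve column to its reserve row, because that row has no other arc and has the larger gain. A row trip is always preceded by the depot, and a column trip is always followed by it. We omit these forced assignments.

In the examples of §2 and §3, gains and dual values are measured in units of $U$. Gains then equal weights, and we write $\kappa=K/U$ and $\eta=\varepsilon/U$.

## 2. A Quadratic Lower Bound for the Warm-Started Auction

A bid raises a price as far as the core allows, which can be much further than is needed to repair a violation. We arrange that each repair creates exactly one new violation.

### 2.1. The Timetable

Let $L\ge3$, $T=L(L+1)-1$, and $B=30T$. The rows $a_1,\dots,a_L$ will be active one after the other, and each will discover its arcs to the columns $C_1,\dots,C_L$ one at a time. Two *anchors* $H_1,H_2$ regulate the bids of the active row.

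The following *pinned* columns have an *owner* and a nominal initial price $\bar p$.

| Column | Owner | Stamp | $\bar p$ |
|---|---|---|---|
| $C_j$, $1\le j\le L$ | $o_j$ | $L$ | $10j$ |
| $A_s$, $2\le s\le L$ | $a_s$ | $s-1$ | $10(s-1)(L+1)$ |
| $H_1$ | $h_1$ | $0$ | $10L+15$ |
| $H_2$ | $h_2$ | $0$ | $10L+25$ |

There are four more columns: $A_1$, $Z_2$, and $W$ with stamp $0$, and $Z_1$ with stamp $L+1$. The owner of each pinned column $j$ has a short arc of weight $B$ to $j$, and one of weight $B-\bar p_j-1$ to $A_1$. The rows and their remaining short arcs are as follows.

| Row | Stamp | Remaining short arcs, with weights |
|---|---|---|
| $o_1$ | $L+2$ | $C_L$: $B-20$ |
| $o_j$, $j\ge2$ | $L+2$ | $C_{j-1}$: $B-10$ |
| $h_1,h_2$ | $L+2$ | the other anchor: $B-10$ |
| $a_1$ | $1$ | each anchor: $10L$; $A_1$: $3B$; $Z_2$: $3B+1$ |
| $a_s$, $s\ge2$ | $s$ | each anchor: $10(L-s+1)$ |
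| $z_1$ | $L+1$ | none |
| $z_2$ | $L+2$ | $Z_1$: $2$; $Z_2$: $1$ |
| $w$ | $L+2$ | $W$: $2$; each pinned column $j$: $\bar p_j+1$ |

Apply Lemma 3 with $20T\le U=O(T)$, numbering $z_1,a_1,\dots,a_L$ first and in this order. Take any $\kappa\ge10B$. The arcs outside $F_0$ are $(z_1,Z_1)$ and the arcs from each $a_s$ to $C_1,\dots,C_L$, to $A_{s+1},\dots,A_L$, and to $Z_1$.

### 2.2. The Number of Core Updates

**PROPOSITION 4.** *This timetable has $n=4L+10+2k$ trips and times of magnitude $O(n^4)$. Suppose that Step 1 is the warm-started auction, and that Step 3 adds only violated arcs and discards none. Then exactly one arc is violated after each of the first $L(L+1)$ executions of Step 1. Hence*

$$
\gamma>(n-2k-10)^2/16 .
$$

PROOF. We treat the first execution, the second execution, and the next $T$ executions in turn.

*1. The first execution.* Let $M_0$ match every pinned column to its owner, $w$ to $W$, $z_2$ to $Z_1$, and $a_1$ to $Z_2$. It leaves $z_1$ at the sink and $A_1$ unmatched.

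Consider the prices $\bar p$ on the pinned columns, $0$ on $A_1$ and $W$, $1/2$ on $Z_2$, and $1$ on $Z_1$. Reserve columns can be ignored here. Every row has a column of least outlay in $M_0$, so these prices and $M_0$ are optimal. The only ties are those of $o_j$ with $C_{j-1}$ for $j\ge2$, and of $h_2$ with $H_1$. As $o_1$ and $h_1$ have no ties, $M_0$ is the unique optimum.

Step 1 therefore returns $M_0$, with $p(A_1)=0$. For a pinned column $j$, applying $\varepsilon$-CS to its owner and $A_1$ gives $p_j\le\bar p_j+1+\eta$. Applying it to $w$ gives $p_j\ge\bar p_j-1-\eta$. In the same way, $p(Z_2)\le1+\eta$ and $p(Z_1)\le2+2\eta$. Since $y(z_1)=\kappa$, all reserve prices are at least $\kappa-\eta$.

Each $a_s$ has $y(a_s)<0$ because of its arc to $A_1$, so none of its long arcs is violated. The only violated arc is $(z_1,Z_1)$.

*2. The second execution.* Rows $z_1$ and $z_2$ are released. Row $z_1$ takes $Z_1$ at price $\kappa$. Row $z_2$ takes $Z_2$ at price $\kappa-1+\eta$. The displaced row $a_1$ takes $A_1$, with $H_1$ as its second choice, so that $p(A_1)>3B$. Call the resulting matching $M_1$. It leaves no column of the pattern for the reverse procedure.

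From now on, only owners and $a_1$ will bid. Their outlays at the sink, at reserve columns, and at $Z_1$ and $Z_2$ exceed $2B$. So do the outlays at $A_1$ of all rows but $a_1$. These options will never be a first or second choice.

*3. The next $T$ executions.* Write each $t\ge1$ as $t=(s-1)(L+1)+j$ with $1\le j\le L+1$. The *target* $X(t)$ is $C_j$ if $j\le L$, and $A_{s+1}$ if $j=L+1$ and $s<L$.

We write $x\approx x'$ for $|x-x'|\le3/2$. All approximations below have this accuracy, for the following reason. The initial errors are at most $1+\eta$. Each bid sets one price equal to another price plus an integer plus $\eta$, and the stated values follow the same relations without $\eta$. Counting the bid of $a_1$ above, there are at most $5T+1$ bids, and $1+(5T+2)\eta<3/2$.

We claim that before *round* $t$, for $1\le t\le T$, the following statements hold.

(a) The matching is $M_1$. The arcs added so far are $(z_1,Z_1)$ and, for each earlier round, the arc from its active row to its target. The active row of round $t$ is $a_s$.

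(b) Each of $C_1,\dots,C_L,A_{s+1},\dots,A_L$ has price $\approx10\tau$, where $\tau\ge t$ is the next index at which it is the target.

(c) $y(a_s)\approx10t+5$. If $j=1$ and $s>1$, the outlays of $a_s$ at the two anchors are $\approx10t+15$ and $\approx10t+25$. Otherwise, one is exactly $y(a_s)-\eta$ and the other is $\approx10t+15$.

(d) No row other than $a_s$ has a violated arc.

These statements hold for $t=1$. By (b), (c), and (d), the only violated arc is $(a_s,X(t))$. It is added, and $a_s$ and the owner of $X(t)$ are released. The round then proceeds as follows.

(i) Row $a_s$ takes $X(t)$ and raises its price to $\approx10t+5$.

(ii) The owner takes $X(t)$ back. If the owner is $o_j$, its second least outlay is $\approx10(t+L+1)-B$, both for $j=1$ and for $j>1$. The price of $C_j$ thus becomes $\approx10(t+L+1)$, as (b) requires. If the owner is $a_{s+1}$, its second choice is the cheaper anchor, where its outlay exceeds that of $a_s$ by $10$. Then $y(a_{s+1})\approx10t+15$ and $p(A_{s+1})>B$.

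(iii) This step is skipped if $j=1$ and $s>1$. Otherwise, $a_s$ prefers the cheaper anchor to $A_s$ by $\eta$ and takes it. The owner of that anchor takes it back, setting its price $10+\eta$ above that of the other anchor. In either case, the outlays of $a_s$ at the anchors are now $\approx10t+15$ and $\approx10t+25$.

(iv) Row $a_s$ takes $A_s$, which restores $M_1$.

Suppose first that $j\le L$. Then $C_1,\dots,C_j$ are not targets again before index $t+2$. The second choice in (iv) is therefore the cheaper anchor, and (c) holds for $t+1$.

Suppose next that $j=L+1$. Then the second choice in (iv) is $C_1$, so $y(a_s)\approx10t+10$. By (b), no arc of $a_s$ is violated. Row $a_{s+1}$ has $y(a_{s+1})\approx10(t+1)+5$, and its outlays at the anchors are $\approx10(t+1)+15$ and $\approx10(t+1)+25$. This is (c) for the first round of $a_{s+1}$.

Prices have not decreased, so rows that did not bid have no new violations. The rows $o_j$, $h_1$, and $h_2$ have no arcs outside the core. This proves (d) and completes the induction.

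Exactly one arc is thus violated after each of the first $T+1=L(L+1)$ executions. □

Since $\gamma\le|E|+1$, the worst case is $\Theta(n^2)$. If Step 2 scans all arcs, that step alone takes $\Theta(n^4)$ time on this timetable, whereas the Hungarian method solves the whole problem in $O(n^3)$ time. The matching $M_1$ is already in place after the second execution, and the next $T$ updates change only the dual values.

### 2.3. Discarding Arcs

Step 3 also allows the core to be kept small by removing unused arcs. This can be much worse.

**PROPOSITION 5.** *Suppose that Step 1 is the warm-started auction, and that each new core consists of $F_0$, the current matching, and the violated arcs. For every $T\ge11$, there is an instance with $18+2k$ trips, metric travel times, and integer data of magnitude $O(T^2)$ on which $\gamma>T$.*

PROOF. Take the pattern with $L=3$ and $B=30T$, where $T$ is now the given number, and let $\kappa=10B$. Delete $a_2,a_3,A_2,A_3$, and give $(o_1,C_3)$ the weight $B-10$. The first two executions are as before.

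Let the targets cycle through $C_1,C_2,C_3$, with $a_1$ always active. In (ii), the price of the target becomes $\approx10(t+3)$. In (iv), the target is the only $C_j$ to which $a_1$ has a core arc, so its second choice is the cheaper anchor. Statements (b), (c), and (d) therefore persist for $T$ rounds. □

## 3. Linear Lower Bounds for Every Solver

We now allow any method in Step 1, even one that inspects the entire network before choosing its dual values.

**DEFINITION 6.** Step 1 is *accurate* if it returns an optimal matching of the core and a feasible solution of (1) whose value is less than one cost unit below the optimum. The reduced costs used in Steps 2 and 3 must differ from $p_j-g_{ij}-y_i$ by less than one cost unit.

Every exact solver is accurate. So is every auction that ends with $\varepsilon$-CS, whatever its scaling, bidding order, and switching rule: add $\varepsilon$ to all prices except that of the sink.

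Put $\theta=1/U$. The duality gap is the sum of the reduced costs on an optimal matching and the prices of its unmatched columns. Hence, in units of $U$ and for *every* optimal matching $M$ of the core,

$$
p_j-g_{ij}-y_i<\theta\ \text{ if $M$ assigns $i$ to $j$},\qquad p_j<\theta\ \text{ if $M$ leaves $j$ unmatched}. \tag{2}
$$

### 3.1. A Limited Number of Arcs per Trip

**PROPOSITION 7.** *For every $m\ge1$, there is an instance with $n=4m+2+2k$ trips, metric travel times, and data of polynomial magnitude with the following property. Suppose that Step 1 is accurate, that every core contains $F_0$, and that each row adds arcs only from among its $q$ noncore arcs of least reduced cost. Then $\gamma\ge m/q+1$, however ties are broken.*

PROOF. Take rows $x_1,\dots,x_m$ and columns $X_1,\dots,X_m$ with stamp $1$. Add rows $o_1,\dots,o_m,w$ with stamp $2$ and columns $Y_1,\dots,Y_m,W$ with stamp $0$. Row $o_j$ has weight $5j+2$ to $X_j$ and weight $1$ to $Y_j$. Row $w$ has weight $5j$ to each $X_j$ and weight $1$ to $W$. Let $U\ge100$ and $\kappa\ge10m$.

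Every optimal matching of a core contains $(w,W)$. Otherwise it would contain $(w,X_j)$ and $(o_j,Y_j)$ for some $j$, and replacing these by $(w,W)$ and $(o_j,X_j)$ would gain $2$.

Call $X_j$ *untouched* if no long arc into it has yet been added. An untouched $X_j$ is matched to $o_j$, and $Y_j$ is unmatched. By (2) and dual feasibility,

$$
5j-1-\theta<p(X_j)<5j+1+2\theta .
$$

All rows $x_i$ therefore rank the untouched columns in the same strict order, and one update touches at most $q$ of them. While an untouched column remains, some $x_i$ is at the sink and its arc to that column is violated. □

### 3.2. Any Number of Violated Arcs

The preceding example is solved quickly if all violated arcs are added. To defeat that rule, the useful arcs must remain unviolated under *every* optimal dual solution until their turn comes.

Let $m=2L+1$. Take rows $x_i$ and columns $X_i$, both with stamp $m+1-i$, for $1\le i\le m$. We refer to them by their indices. The long arcs among them are the pairs $(i,j)$ with $j\le i$.

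A *detour* from $i$ to $j$ with gain $\omega$ consists of a new row $f$ with stamp $m+1$, a new column $f'$ with stamp $0$, and three short arcs:

$$
(x_i,f')\text{ of weight }J+\omega,\qquad (f,f')\text{ of weight }2J,\qquad (f,X_j)\text{ of weight }J,
$$

where $J=m3^L$. A perfect matching contains either the middle arc or the other two. In the latter case we say that it *uses* the detour, and it gains $\omega$ more than in the former. We install the following detours:

- From $i$ to $i-1$ and from $i$ to $i-2$, with gain $1$, whenever these columns exist.
- For each *stage* $l=1,\dots,L$, with $r=m+1-l$, two *jumps*, one from $l$ to $r-1$ and one from $l+1$ to $r$. Each has gain $-P_l$, where $P_l=m3^{L-l}$.

There are $6L-1$ detours, so $n=16L+2k$. Apply Lemma 3 with $U\ge100m$, and take $\kappa>2nJ$, so that an optimal matching is perfect whenever a perfect matching exists.

**PROPOSITION 8.** *Suppose that Step 1 is accurate. Suppose also that Step 3 retains $F_0$ and the current matching, adds only violated arcs, and adds a most violated arc of every row that has one. On the instance above, whose data can be taken to have $O(n)$ bits,*

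$$
\gamma\ge(n-2k)/16+1 .
$$

PROOF. We show by induction that, at execution $l\le L$, the diagonal arcs $(i,i)$ in the core are exactly those with $i<l$ or $i>r$, where $r=m+1-l$. Long arcs below the diagonal may or may not be present. The statement holds for $l=1$. The inductive step has three parts.

*1. The optimal matchings.* Let $M_l$ use the available diagonal arcs, the two jumps of stage $l$, and the detours from $i$ to $i-2$ for $l+2\le i\le r$. This matching is perfect. Apart from a constant, its gain is $r-l-1-2P_l>-2P_l$.

Consider any perfect matching and any index $h$. Rows $1,\dots,h$ cannot all be sent to columns below $h$. So the matching either contains $(h,h)$ or uses a jump from some $i\le h$ to some $j\ge h$. In the second case we say that the jump *spans* $h$.

In particular, $l$ and $r$ must be spanned. A jump of a later stage spans neither, and a jump of stage $l$ spans exactly one of them. There are two possibilities:

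- The jumps used are exactly the two of stage $l$. Then all available diagonal arcs are used, and the gain is at most that of $M_l$.
- A jump of an earlier stage is used, or both jumps of stage $l$ are used together with another one. Then the jumps lose at least $2P_l+m$, and the total gain is at most $-2P_l$.

Hence $M_l$ is optimal, and every optimal matching contains all available diagonal arcs. These arcs are therefore retained in Step 3.

*2. The dual values.* Apply (2) to $M_l$ and combine the reduced costs of the three arcs of a detour. An unused detour gives $y_i\le p_j-\omega+\theta$. A used detour gives $y_i\ge p_j-\omega-2\theta$.

Each conclusion below combines at most $4m$ inequalities, so its error is less than $1/4$, including the error allowed in pricing. All decisive margins are at least $1$, and we omit the error terms. We have

$$
\begin{aligned}
y_i&\le p_{i-1}-1 &&(2\le i\le m), &&(3)\\
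y_i&\ge p_i &&(i<l), &&(4)\\
y_i&\ge p_{i-2}-1 &&(l+2\le i\le r), &&(5)\\
y_l&\ge p_{r-1}+P_l,\qquad y_{l+1}\ge p_r+P_l. && &&(6)
\end{aligned}
$$

By (3) and (5),

$$
p_l\le p_{l+1}\le\dots\le p_{r-1}. \tag{7}
$$

By (3) and (4), $p_j\ge y_l$ for every $j<l$. By (3), (6), and (7),

$$
y_l\ge p_l+P_l,\qquad p_r\le p_l-P_l. \tag{8}
$$

*3. The violated arcs.* The long arcs have gain zero, so each row ranks them by price. By (8), $p_l$ is strictly the least of $p_1,\dots,p_l$ and is less than $y_l$. Thus $(l,l)$ is the unique most violated arc of row $l$.

By (7) and (8), $p_r$ is strictly the least of $p_1,\dots,p_r$. Moreover, $y_r\ge p_l-1\ge p_r+P_l-1$, and $P_l\ge3$. Thus $(r,r)$ is the unique most violated arc of row $r$.

For $l<i<r$, (3) and (7) give $y_i\le p_i-1$, so $(i,i)$ is not violated.

The algorithm therefore continues, and the only diagonal arcs added are $(l,l)$ and $(r,r)$. This completes the induction and shows that $\gamma\ge L+1$. □

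Here the schedule itself is suboptimal in each of the first $L$ executions, because $M_l$ has negative gain and the diagonal matching has gain zero.

## 4. A Core-Oriented Algorithm with Maximal Prices

We now show that the linear bounds are best possible. The results of this section hold for arbitrary integer costs and any initial core.

### 4.1. The Algorithm

**Algorithm CoreMax** is CoreFR with the standard rule and $\varepsilon=0$, in which Step 1 returns an optimal solution of (1) with the largest sum of prices.

These *maximal prices* are the seller-optimal prices of Shapley and Shubik (1972). They require one shortest-path computation on the core. Indeed, given an optimal matching, the optimal prices are the nonnegative solutions of the difference constraints

$$
p_j-g_{ij}\le p_{j'}-g_{ij'}\quad\text{for $i$ assigned to $j$ and $j'$ available to $i$},
$$

with price zero at the sink and at unmatched columns.

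The *demand set* of a row is the set of columns, including the sink, at which its outlay within the core is least. We need a standard property of maximal prices; see Mishra and Talman (2010) for characterizations of this kind.

**LEMMA 9.** *At maximal prices, for every nonempty set $Y$ of columns not containing the sink, fewer than $|Y|$ rows have their demand set inside $Y$.*

PROOF. Otherwise, raise the prices in $Y$, and the values $y_i$ of those rows, by a sufficiently small amount. The solution remains feasible, its value does not decrease, and the sum of prices increases. □

### 4.2. The Number of Core Updates

Let $p^*$ be the maximal prices for the entire arc set $E$, with demand sets $Q^*(i)$. Put

$$
E^*=\{(i,j)\in E:\ j\in Q^*(i)\}.
$$

As in the analysis of Clarkson (1995), we charge each iteration to one element of a fixed set. The new point is that one most violated arc per row suffices to hit this set.

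**PROPOSITION 10.** *Every update of Algorithm CoreMax adds an arc of $E^*$. Hence $\gamma\le|E^*|+1$.*

PROOF. Let $p$ be the maximal prices of the current core, with demand sets $Q(i)$. Let $Z$ be the set of columns, possibly including the sink, that minimize $p_j-p^*_j$.

Suppose that $Q^*(i)$ meets $Z$. At prices $p$, the columns of least outlay for row $i$ in the entire network are then exactly those of $Q^*(i)\cap Z$. If row $i$ has a violated arc, its most violated arcs therefore belong to $E^*$.

Assume that no arc of $E^*$ is added. It follows that

$$
Q^*(i)\cap Z\ne\varnothing\ \Longrightarrow\ \text{row $i$ has no violated arc and } Q(i)\subseteq Z. \tag{9}
$$

We distinguish two cases.

1. The sink is not in $Z$. Then $p^*_j>p_j\ge0$ on $Z$, so an optimal matching of $E$ covers $Z$. By (9), the $|Z|$ rows matched to $Z$ have $Q(i)\subseteq Z$. This contradicts Lemma 9 for the core.

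2. The sink is in $Z$. Let $Y$ be the set of remaining columns. If $Y$ is empty, (9) applies to every row, and the algorithm has stopped. Otherwise $p_j>p^*_j\ge0$ on $Y$, so an optimal matching of the core covers $Y$. The $|Y|$ rows matched to $Y$ have $Q(i)\not\subseteq Z$, and hence $Q^*(i)\subseteq Y$ by (9). This contradicts Lemma 9 for $E$. □

Because long arcs have equal gains, $E^*$ can be large. A perturbation removes these ties. We use the isolation lemma of Mulmuley et al. (1987): if the elements of $E$ receive independent uniform weights from $\{1,\dots,\Lambda\}$, then a fixed nonempty family of subsets of $E$ has a unique heaviest member with probability at least $1-|E|/\Lambda$.

**PROPOSITION 11.** *Add $2^{-e}/(n+2)$ to the gain of the $e$th arc of $E$. Then CoreMax finds an optimal schedule with $\gamma\le2n+1$. Alternatively, with a random perturbation of $O(\log n)$ bits per arc, it always finds an optimal schedule, and the expected value of $\gamma$ is at most $2n+2$.*

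PROOF. For the random version, add $\rho_{ij}/((n+2)\Lambda)$ to each gain, where $\Lambda=n|E|^2$ and the $\rho_{ij}$ are independent and uniform in $\{1,\dots,\Lambda\}$. In both versions, any $n+1$ arcs are perturbed by less than one in total. A perturbed optimum is therefore an original optimum.

Let $\Pi_i$ be the problem in which row $i$ has a second copy, with solutions regarded as subsets of $E$. Under the deterministic perturbation, every $\Pi_i$ has a unique optimum. Under the random one, apply the isolation lemma to the unperturbed optima of each $\Pi_i$. All $n$ problems then have unique optima with probability at least $1-1/|E|$.

We claim that every $(i,j)\in E^*$ belongs to an optimum of $\Pi_i$, where $E^*$ refers to the perturbed gains. Fix an optimal matching of $E$. From a matched column, allow a step to any column in the demand set of its row. The columns reachable from $j$ include the sink or an unmatched column, since otherwise they would contradict Lemma 9.

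Shift the rows along a simple path from $j$ to such a column, and give $j$ to the second copy of $i$. Every row now has a column of least outlay at $p^*$, and every column with a positive price is matched. By complementary slackness this solution is optimal for $\Pi_i$, which proves the claim.

A solution of $\Pi_i$ contains at most two arcs leaving $i$. If all optima are unique, then $|E^*|\le2n$, and Proposition 10 gives $\gamma\le2n+1$. In the remaining event $\gamma\le|E|+1$, which adds at most one to the expectation. □

The perturbed Step 1 is accurate in the sense of Definition 6, so Propositions 7 and 8 apply to it. Its worst case is therefore $\Theta(n)$.

## 5. Conclusions

With the standard update rule, the worst-case number of core problems is $\Theta(n^2)$ for the warm-started auction and $\Theta(n)$ for maximal prices with perturbed costs. No accurate solver does better than linear, and adding all violated arcs does not lower either order. Changing the solver can thus improve the worst case by a factor of order $n$, and by no more.

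The quadratic example relies on Definition 1. We have not determined the worst case when each reoptimization restarts scaling or switches early to reverse bidding; for those variants, our bounds leave it between linear and quadratic. Our examples also require $\alpha>\beta$. It remains open whether they have counterparts for $\alpha=\beta$, and whether Proposition 8 holds with data of polynomial magnitude.
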